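# The recurrence of stochastic slowdown in evolutionary games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean conditional fixation time of a single mutant as a function of selection intensity, for two-strategy $d$-player games in the well-mixed Moran process with exponential fitness. For $2\times2$ games, Altrock, Traulsen and Galla (2012) numerically found up to two extrema of this function, and at most one in the Prisoner's Dilemma. We determine how much further such behavior can go. First, on a compact interval of positive selection intensities, every continuous nonnegative function is uniformly approximated by the fixation time, relative to neutrality, of a defector in a Prisoner's Dilemma with sufficiently many players. Second, fix two distinct positive multiples of the neutral time. The maximal number of alternations between these levels in a $d$-player game is $\log^*d+O(1)$, uniformly over all population sizes $N\ge d$. Here $\log^*$ is the inverse of the tower function, and the error depends only on the levels. Prisoner's Dilemmas attain this bound. If peaks need only exceed their neighboring troughs by a fixed factor, their maximal number in $N$-player games is instead of order $\ln N$. We also give $2\times2$ coordination games with at least two extrema, a class previously reported to be monotonic.

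## 1. Introduction

Evolutionary game theory describes populations in which reproductive success depends on the strategies of others. In a finite population without mutation, one strategy eventually takes over (Nowak et al., 2004). The duration of this takeover depends on both the game and the intensity of selection $\beta$ (Antal and Scheuring, 2006; Altrock and Traulsen, 2009).

Stronger selection need not shorten the takeover. Conditioned on success, a mutant that is favored at every frequency can be slower than a neutral one. Altrock et al. (2010) called this *stochastic slowdown*. Altrock et al. (2012) explained it through sojourn times and classified $2\times2$ games numerically by the shape of the fixation time as a function of $\beta$. They reported no extremum for coordination games and at most one for dominance games. For coexistence games they found up to two: slowdown, then speedup, then slowdown again.

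Later work has treated slowdown in multi-player games under weak selection (Wu et al., 2013b), in diploid populations (Mafessoni and Lachmann, 2015), and to first order for general frequency dependence (Pfaffelhuber and Wakolbinger, 2018). Related results concern other quantities. The abundance ranking of strategies can change with $\beta$ (Wu et al., 2013a), and multi-player games can approximate arbitrary Wright–Fisher fixation probabilities as functions of the initial state (Chalub and Souza, 2019). We know of no earlier result on how many times slowdown can recur as selection increases.

We answer this question for two-strategy $d$-player games in the Moran process with exponential fitness. Theorem 1 shows that, with enough players, a Prisoner's Dilemma can approximate any continuous nonnegative curve on a compact interval of positive intensities. Theorem 2 gives the price of this freedom. To alternate $K$ times between two fixed levels, say twice and half the neutral time, the group size must be an exponential tower of height $K-O(1)$, and height $K+O(1)$ suffices. This holds for every population size $N\ge d$. Allowing arbitrary games, with any number of internal equilibria, gains only an additive constant over the Prisoner's Dilemma.

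Section 2 sets up the model. Section 3 constructs repeated slowdown in a simplified model, and Section 4 realizes that model by games. Section 5 states and proves the main results, and Section 6 concludes. Two longer calculations are in the Appendix. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $N$, $d$ | Population size and group size, $2\le d\le N$ |
| $V_i$ | Cumulative payoff advantage of the mutant up to state $i$ |
| $\rho_i$, $Z$ | $e^{-\beta V_i}$ and $\sum_i\rho_i$ |
| $\phi_j$ | Fixation probability of $j$ mutants |
| $t_1^N$, $t_{1j}^N$ | Conditional mean fixation time, and sojourn time in state $j$ |
| $\tau(\beta)$ | $t_1^N(\beta)/t_1^N(0)$ |
| $\mathcal T_U(\beta)$ | Analog of $\tau$ in the simplified model |
| $E(\beta)$ | Concentration of the weights $\rho_i$, Eq. (9) |
| $\log^*x$ | Number of applications of $\ln$ needed to bring $x$ to at most $1$ |

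*Table 1: Main symbols.*

## 2. Model

### General Setup

A population consists of $i$ mutants $A$ and $N-i$ wildtypes $B$, which interact in random groups of size $d$ (Gokhale and Traulsen, 2010). Facing $k$ co-players of type $A$, an $A$ receives $a_k$ and a $B$ receives $b_k$, for $0\le k\le d-1$.

Draw $d-1$ individuals without replacement from $N-1$, of which $i$ are of type $A$, and let $Y_i$ be the number of $A$s drawn. The average payoffs are
$$\pi_A(i)=\mathbb E\,a_{Y_{i-1}},\qquad \pi_B(i)=\mathbb E\,b_{Y_i}.$$
By the hypergeometric formula, they are polynomials in $i$ of degree at most $d-1$.

The game is a *Prisoner's Dilemma*, with $A$ as defection, if $a_k>b_k$ for all $k$, both sequences are strictly decreasing, and $b_0>a_{d-1}$. For $d=2$ this is the usual payoff ordering. In such a game $\pi_A(i)>\pi_B(i)$ in every mixed state.

As in Altrock et al. (2012), fitnesses are $f_A=e^{\beta\pi_A}$ and $f_B=e^{\beta\pi_B}$ with $\beta\ge0$. The process moves from $i$ to $i\pm1$ with probabilities
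$$T_i^+=\frac{i f_A}{if_A+(N-i)f_B}\,\frac{N-i}{N},\qquad T_i^-=\frac{(N-i)f_B}{if_A+(N-i)f_B}\,\frac iN .$$
Let $t_1^N$ be the mean time to reach $N$ from $1$, conditioned on doing so. Its neutral value is $N(N-1)$. We study
$$\tau(\beta)=\frac{t_1^N(\beta)}{N(N-1)}.$$

### Sojourn Times

For $0\le i\le N-1$, put
$$V_i=\sum_{m=1}^i\big(\pi_A(m)-\pi_B(m)\big),\qquad \rho_i=e^{-\beta V_i}.$$
The potential $V_i$ is a polynomial in $i$ of degree at most $d$. Write $L_j=\sum_{i<j}\rho_i$, $R_j=\sum_{i\ge j}\rho_i$ and $Z=L_j+R_j$. Then $\phi_j=L_j/Z$.

We recall the standard calculation of sojourn times (Ewens, 2004; Altrock et al., 2012). A successful mutant visits every state $j$. The probability that a given time step in $j$ is the last one is
$$\frac{T_j^+\rho_j}{R_j}+\frac{T_j^-\rho_{j-1}}{L_j}=\frac{T_j^+\rho_jZ}{L_jR_j}.$$
The number of steps spent in $j$ is geometric and independent of the direction of final departure. Hence
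$$t_1^N=\sum_{j=1}^{N-1}t_{1j}^N,\qquad t_{1j}^N=N\,\frac{L_jR_j}{Z}\left(\frac1{j\rho_{j-1}}+\frac1{(N-j)\rho_j}\right).\tag{1}$$
Adding a constant to $V$ does not change this expression.

It is convenient to treat the two terms in (1) separately. A *site* is a pair $s=(j,k)$ with $1\le j\le N-1$ and $k\in\{j-1,j\}$. Define
$$\ell_s=\frac{L_j}{N\rho_k},\qquad r_s=\frac{R_j}{N\rho_k},\qquad h_s=H(\ell_s,r_s),\qquad H(\ell,r)=\frac{\ell r}{\ell+r}.$$
The function $H$ is nondecreasing in each argument and homogeneous of degree one. We have
$$h_s=\phi_jr_s=(1-\phi_j)\ell_s,\tag{2}$$
and (1) becomes
$$\tau=\sum_sw_sh_s,\qquad w_{(j,j-1)}=\frac{N}{(N-1)j},\quad w_{(j,j)}=\frac N{(N-1)(N-j)}.\tag{3}$$

The *depth* of a site is $D_s=1+\ln\big(N/\min(j,N-j)\big)$. The two weights at $j$ add up to at most $4/\min(j,N-j)$, and $\sum_{y<i\le ey}1/i\le2$ for every $y>0$. Sites with depth in $[m,m+1)$ therefore have total weight at most $16$. Consequently,
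$$\sum_{D_s\le D}w_s\le16D,\qquad \sum_sw_sD_s^{-2}\le27.\tag{4}$$

## 3. Simplified Model for Repeated Slowdown

We first replace the states by a frequency $x\in[0,1]$, and the potential by a bounded nondecreasing function $U$ with $U(0)=0$. In analogy with (3), define
$$\ell(x)=\int_0^xe^{\beta(U(x)-U(y))}dy,\qquad r(x)=\int_x^1e^{\beta(U(x)-U(y))}dy,$$
$$\mathcal T_U(\beta)=\int_0^1\frac{H(\ell(x),r(x))}{x(1-x)}\,dx.\tag{5}$$
Note that $r(x)\le1-x$.

Altrock et al. (2010) observed that an advantage confined to low frequencies can produce a large slowdown. We nest many copies of this effect. A jump of $U$ of height $m^{-1}\ln(1/p)$ at a small frequency $p$ has little influence for $\beta<m$. For $\beta>m$ it acts as a one-way gate, which keeps alive trajectories that linger just above $p$. A second, smaller jump above the gate makes this delay decay as $\beta$ grows further.

Fix $\Gamma\ge2$. Let $n\ge2$, $0\le\lambda\le\ln\Gamma$, and $\Gamma^{-1}\le M_m\le\Gamma^m$ for $2\le m\le n$. Starting from $0<p_1\le1/2$, put
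$$p_m=p_{m-1}^2\exp(-M_m/p_{m-1}).\tag{6}$$
Let $U$ have

- a jump of height $m^{-1}\ln(1/p_m)$ at $p_m$, for $1\le m\le n$;
- a jump of height $\lambda$ at $p_m^2$, for $1\le m<n$;
- slope $p_1^{-4}$ on $(p_1,1)$, and slope zero elsewhere.

**Lemma 1.** *For every $\varepsilon>0$ one can choose $p_1$, depending only on $\Gamma$ and $\varepsilon$, so that for all $\beta\ge5/4$,*
$$e^{-\lambda\beta}\sum_{m\le\beta-1/4}M_m-\varepsilon\;\le\;\mathcal T_U(\beta)\;\le\; e^{-\lambda\beta}\sum_{m<\beta+1/4}M_m+\varepsilon,\tag{7}$$
*where the sums are restricted to $2\le m\le n$. Moreover, $\log^*\big((n+1)(U(1)+1)\big)\le n+C$, with $C$ depending only on $\Gamma$ and $\varepsilon$.*

The proof is in Appendix A. Thus $\mathcal T_U$ is close to a sawtooth, with prescribed upward steps near the integers and exponential decay in between. It will matter that $p_1$ does not depend on the number of teeth.

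## 4. Game Dynamics

We now realize the simplified model by a single game that works for all population sizes. Approximating frequency dependence by multi-player payoffs is also the approach of Chalub and Souza (2019). Here we need an explicit error for fixation times.

**Lemma 2.** *Let $U$ be nondecreasing on $[0,1]$ with $U(0)=0$, and put $Q=U(1)+1$. For every $d\ge3$ there is a $d$-player Prisoner's Dilemma such that, for all $N\ge d$ and $\beta\ge0$,*
$$\left|\tau\!\left(\frac{\beta d}{N+d}\right)-\mathcal T_U(\beta)\right|\le28\,e^{3\beta Q}d^{-1/6}.$$

*Proof.* Extend $U$ as a constant beyond $1$. With $\omega=d^{-1/3}$, define on $[0,1]$
$$\tilde U(x)=\omega x+\frac1\omega\int_x^{x+\omega}U(y)\,dy .$$
This function is strictly increasing and has Lipschitz constant at most $Q/\omega$. Also $U\le\tilde U\le Q$ and $\int_0^1(\tilde U-U)\le Q\omega$, so $\|\tilde U-U\|_2\le Qd^{-1/6}$.

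Put $g_k=\tilde U(k/d)$, $a_k=-g_k$ and $b_k=-g_{k+1}$. Since $d\ge3$, this is a Prisoner's Dilemma. Its payoff difference is
$$\pi_A(i)-\pi_B(i)=\mathbb E\big(g_{Y_{i-1}+1}-g_{Y_{i-1}}\big)+\mathbb Eg_{Y_i+1}-\mathbb Eg_{Y_{i-1}+1}.$$
Let $Y_i'$ count the $A$s in a sample of $d$ from the whole population in state $i$. A given individual is sampled with probability $d/N$, so the first term on the right equals $(N/d)(\mathbb Eg_{Y'_i}-\mathbb Eg_{Y'_{i-1}})$. Summing over $i$ shows that $dV_i/(N+d)$ differs by a constant from
$$\hat V_i=\frac{N\,\mathbb Eg_{Y_i'}+d\,\mathbb Eg_{Y_i+1}}{N+d}.$$
This sequence is increasing and takes values in $[0,Q]$. Both $Y_i'/d$ and $(Y_i+1)/d$ have variance at most $1/(4d)$ and mean within $2/d$ of $i/N$. Hence $|\hat V_i-\tilde U(i/N)|\le3Qd^{-1/6}$.

Let $X_0,\xi_1,\xi_2$ be independent and uniform on $(0,1)$. Put $X_1=\xi_1X_0$, $X_2=X_0+\xi_2(1-X_0)$ and $X_3=X_0$. For their discrete counterparts, let $J=\lceil(N-1)X_0\rceil$. Using independent randomness, let $I_0$ equal $J$ with probability $J/N$ and $J-1$ otherwise. Put
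$$I_1=\lfloor\xi_1J\rfloor,\qquad I_2=J+\lfloor\xi_2(N-J)\rfloor,\qquad I_3=\lfloor NX_0\rfloor.$$
Equations (5) and (1) then read
$$\mathcal T_U(\beta)=\frac{\mathbb Ee^{\beta(U(X_0)-U(X_1)-U(X_2))}}{\mathbb Ee^{-\beta U(X_3)}},\qquad \tau\!\left(\frac{\beta d}{N+d}\right)=\frac{\mathbb Ee^{\beta(\hat V_{I_0}-\hat V_{I_1}-\hat V_{I_2})}}{\mathbb Ee^{-\beta\hat V_{I_3}}}.\tag{8}$$

We have $|I_\nu/N-X_\nu|\le2/N$ for each $\nu$. The density of $X_\nu$ is $1$, $-\ln x$ or $-\ln(1-x)$, and so has $L^2$ norm at most $\sqrt2$. The preceding estimates give
$$\mathbb E|\hat V_{I_\nu}-U(X_\nu)|\le(3+2+\sqrt2)Qd^{-1/6}\le7Qd^{-1/6}.$$
All exponents in (8) are nonpositive, by monotonicity. The numerators therefore differ by at most $21\beta Qd^{-1/6}$, and the denominators by at most $7\beta Qd^{-1/6}$. The numerators are at most $1$ and the denominators at least $e^{-\beta Q}$. So the ratios differ by at most $28\beta Qe^{2\beta Q}d^{-1/6}$. ∎

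## 5. Results and Discussion

### Arbitrary Shapes in the Prisoner's Dilemma

**Theorem 1.** *Let $0<\beta_-<\beta_+<\infty$, let $F:[\beta_-,\beta_+]\to[0,\infty)$ be continuous, and let $\varepsilon>0$. For every sufficiently large $d$ there is a $d$-player Prisoner's Dilemma such that*
$$\left|\tau\!\left(\frac{\beta d}{N+d}\right)-F(\beta)\right|\le\varepsilon\qquad\text{for all }N\ge d\text{ and }\beta\in[\beta_-,\beta_+].$$

For any one population size, the factor $d/(N+d)$ can be absorbed into the payoffs. For large $N$ it is the usual scaling of selection intensity with $1/N$.

*Proof.* By uniform approximation, we may assume that $F$ is positive and continuously differentiable on $[0,\beta_++1]$. Choose $\mu\ge0$ so that $\Phi(\beta)=e^{\mu\beta}F(\beta)$ is strictly increasing there. For $0<\sigma\le\min(1,\beta_-/3)$, take $n=\lceil\beta_+/\sigma\rceil$, $\lambda=\mu\sigma$, and
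$$M_2=\Phi(2\sigma),\qquad M_m=\Phi(m\sigma)-\Phi((m-1)\sigma)\quad(3\le m\le n).$$
These finitely many positive numbers satisfy the assumptions of Lemma 1 for some $\Gamma$. The sums in (7) telescope. We obtain $U$ with
$$e^{-\mu\beta}\Phi(\beta-2\sigma)-\frac\varepsilon4\le\mathcal T_U(\beta/\sigma)\le e^{-\mu\beta}\Phi(\beta+\sigma)+\frac\varepsilon4$$
on $[\beta_-,\beta_+]$. For small $\sigma$, both bounds are within $\varepsilon/2$ of $F(\beta)$. Since $\mathcal T_U(\beta/\sigma)=\mathcal T_{U/\sigma}(\beta)$, Lemma 2 applied to $U/\sigma$ completes the proof. ∎

### The Number of Slowdown Episodes

Fix levels $0<\tau_-<\tau_+$. A game has $K$ *episodes* in a population of size $N$ if there are intensities
$$0\le\alpha_1<\beta_1<\alpha_2<\dots<\beta_K<\alpha_{K+1}$$
with $\tau(\alpha_m)\le\tau_-$ and $\tau(\beta_m)\ge\tau_+$ for all $m$. When $\tau_-<1<\tau_+$, an episode is a slowdown between two speedups. Let $K(d,N)$ be the supremum of the number of episodes over all $d$-player games.

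**Theorem 2.** *There is a constant $C$, depending only on $\tau_-$ and $\tau_+$, such that for all $2\le d\le N$,*
$$\log^*d-C\le K(d,N)\le\log^*d+C .$$
*For each $d$, a single $d$-player Prisoner's Dilemma attains the lower bound for all $N\ge d$.*

Throughout the proof, constants depend only on $\tau_\pm$.

*Proof of the lower bound.* Choose $\lambda>0$ with $2\tau_+e^{-\lambda/2}/(1-e^{-\lambda})\le\tau_-/2$, and set $M_m=2\tau_+e^{\lambda(m+1/4)}$. The assumptions of Lemma 1 hold with one $\Gamma$ for all $n$. Taking $\varepsilon=\tau_-/4$ in (7) gives
$$\mathcal T_U(m+\tfrac14)\ge2\tau_+-\tfrac14\tau_-\quad(2\le m\le n),\qquad \mathcal T_U(m+\tfrac34)\le\tfrac34\tau_-\quad(1\le m\le n).$$
The error in Lemma 2 is at most $\tau_-/4$ at all these points once
$$d\ge d_n:=3+(112/\tau_-)^6\,e^{18(n+1)(U(1)+1)}.$$
The resulting game has $n-1$ episodes for every $N\ge d$. By Lemma 1, $\log^*d_n\le n+C'$ for an integer constant $C'$. Take $n=\log^*d-C'-1$ if this is at least $2$. Otherwise the bound is trivial for large enough $C$. ∎

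For the upper bound we make no assumption on the payoffs. We measure how far the distribution $\rho_i/Z$ is from uniform by
$$E(\beta)=\ln\frac{N\,Z(\beta)}{Z(\beta/2)^2},\qquad\text{so that}\qquad e^{-E(\beta)/2}=\sum_i\sqrt{\frac{\rho_i}{NZ}}.\tag{9}$$
This is the Rényi divergence of order $1/2$, and $0\le E\le\ln N$. Splitting the sum at $j$ and applying the Cauchy–Schwarz inequality to both parts gives $e^{-E/2}\le\sqrt{j/N}+\sqrt{1-\phi_j}$. Thus
$$e^{-E}\le 2j/N+2(1-\phi_j).\tag{10}$$

We will show that every episode increases $E$ by at least a constant, and that all but boundedly many episodes exponentiate it.

**Lemma 3.** *The function $E$ is nondecreasing. For $0\le\alpha<\beta<\gamma$,*
$$E(\gamma)-E(\alpha)\ge\ln\frac{\tau(\beta)}{\max(\tau(\alpha),\tau(\gamma))}.$$

*Proof.* The function $\psi=\ln Z$ is convex, and
$$E(\gamma)=\psi(0)-2\psi(\gamma/2)+\psi(\gamma)=\int_0^\gamma\min(t,\gamma-t)\,\psi''(t)\,dt.$$
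Hence
$$E(\gamma)-E(\alpha)\ge\int_\alpha^\gamma\min(t,\gamma-t)\,\psi''(t)\,dt\ge0.$$

By (1), $Z\tau$ is a positive combination of exponentials in $\beta$, so $\ln\tau+\psi$ is convex. At $\beta$, the excess of $\ln\tau$ over its chord on $[\alpha,\gamma]$ is therefore at most the deficit of $\psi$ below its chord. That deficit equals
$$\int_\alpha^\gamma\frac{(\min(t,\beta)-\alpha)(\gamma-\max(t,\beta))}{\gamma-\alpha}\,\psi''(t)\,dt,$$
and the fraction is at most $\min(t,\gamma-t)$. ∎

Next we isolate a part of $\tau$ that can never decrease. At a site $s=(j,k)$, both $\ell_s$ and $r_s$ are sums of terms $N^{-1}e^{\beta(V_k-V_i)}$. Write $\ell_s=\ell_s^++\ell_s^-$ and $r_s=r_s^++r_s^-$, where the plus parts collect the terms with $V_i\le V_k$. The plus parts are nondecreasing in $\beta$, and the minus parts are nonincreasing. The term $i=k$ ensures $\ell_s^++r_s^+>0$. Define
$$h_s^\uparrow=H(\ell_s^+,r_s^+),\qquad\tau^\uparrow=\sum_sw_sh_s^\uparrow .$$
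These functions are nondecreasing, and $0\le\tau^\uparrow\le\tau$.

**Lemma 4.** *For every site and all $0\le\alpha<\beta$,*
$$h_s(\beta)-h_s(\alpha)\le2\big(h_s^\uparrow(\beta)-h_s^\uparrow(\alpha)\big)+2e^{-E(\alpha)}.$$

*Proof.* Omit the subscript $s$ and freeze the minus parts at $\alpha$. For $t\in[\alpha,\beta]$, set
$$\tilde\ell(t)=\ell^+(t)+\ell^-(\alpha),\quad\tilde r(t)=r^+(t)+r^-(\alpha),\quad v=\tilde\ell+\tilde r,\quad y=\ell^-(\alpha)+r^-(\alpha).$$
The function $H(\tilde\ell,\tilde r)$ equals $h$ at $\alpha$ and is at least $h$ at $\beta$. Its derivative is $(\tilde r/v)^2(\ell^+)'+(\tilde\ell/v)^2(r^+)'$. We have
$$\left(\frac{\tilde r}v\right)^2\le2\left(\frac{r^+}{\ell^++r^+}\right)^2+\frac{2y^2}{v^2},$$
and likewise for $\tilde\ell$. The derivative is thus at most $2(h^\uparrow)'+2y^2v'/v^2$. The last term integrates to at most $2y^2/v(\alpha)$.

Let $z_i=\rho_i/\rho_k$ at intensity $\alpha$. The minus parts involve only $z_i\le1$, so $y\le N^{-1}\sum_i\sqrt{z_i}$. Since $v(\alpha)=N^{-1}\sum_iz_i$, Eq. (9) gives $y^2/v(\alpha)\le e^{-E(\alpha)}$. ∎

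When $E$ is large and $\tau^\uparrow$ barely grows, a rise of $\tau$ must therefore be spread over sites of enormous total weight. By (4), some of these lie extremely close to a boundary. During the subsequent fall, the distribution $\rho_i/Z$ concentrates near that boundary.

**Lemma 5.** *Put $\delta=\tau_+-\tau_-$. There are constants $E_0$ and $C$ with the following property. Suppose that $0\le\alpha<\beta<\gamma$ satisfy*
$$\tau(\alpha),\tau(\gamma)\le\tau_-,\qquad\tau(\beta)\ge\tau_+,\qquad\tau^\uparrow(\beta)-\tau^\uparrow(\alpha)\le\delta/4,\qquad E(\alpha)\ge E_0 .$$
*Then $E(\gamma)\ge3e^{E(\alpha)/3}$ and $E(\alpha)\le3\ln d+C$.*

*Proof.* **Step 1: the rise involves a deep site.** Put $\eta=\delta/(4(27+\tau_-))$. Call a site *active* if
$$h_s(\beta)\ge\eta\big(D_s^{-2}+h_s(\gamma)\big).$$
By (4), inactive sites contribute at most $\delta/4$ to $\tau(\beta)$. The active sites thus contribute at least $\tau_+-\delta/4$ at $\beta$, and at most $\tau_-$ at $\alpha$.

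Let $D$ be the largest depth of an active site. Summing Lemma 4 over the active sites and using (4) gives $3\delta/4\le\delta/2+32De^{-E(\alpha)}$. Therefore
$$D\ge\delta e^{E(\alpha)}/128 .\tag{11}$$
By the choice of $E_0$, we may take $D$ larger than any required constant. In particular, every active site has $h_s(\beta)\ge D^{-3}$.

**Step 2: the fall cannot be abrupt.** Write $\gamma=(1+\zeta)\beta$. Jensen's inequality gives
$$\ell_s(\gamma)\ge\ell_s(\beta)\left(\frac{N\ell_s(\beta)}j\right)^{\zeta},\qquad r_s(\gamma)\ge r_s(\beta)\left(\frac{Nr_s(\beta)}{N-j}\right)^\zeta .\tag{12}$$
Both bracketed quantities are at least $h_s(\beta)$. By the monotonicity and homogeneity of $H$, we get $h_s(\gamma)\ge h_s(\beta)^{1+\zeta}$. Summing over active sites yields $\tau_-\ge D^{-3\zeta}(\tau_+-\delta/4)$. Hence
$$\zeta\ge\frac{c_0}{\ln D},\qquad c_0=\frac13\ln\frac{\tau_+-\delta/4}{\tau_-}>0.\tag{13}$$

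**Step 3: the weights concentrate.** Fix an active site $s=(j,k)$ of depth $D$. The reflection $V_i\mapsto V_{N-1-i}$ maps it to $(N-j,N-1-k)$ and exchanges $\ell$ with $r$. It preserves weights, depths, $E$ and the degree of $V$. So we may assume $j\le N/2$, which means $j/N=e^{1-D}$. Then
$$N\ell_s(\beta)/j\ge D^{-3}e^{D-1}\ge e^{D/2}.\tag{14}$$
Activity gives $\ell_s(\beta)\ge h_s(\beta)\ge\eta h_s(\gamma)$. Combining this with (2) and (12)–(14), we find
$$1-\phi_j(\gamma)=\frac{h_s(\gamma)}{\ell_s(\gamma)}\le\eta^{-1}\exp\left(-\frac{c_0D}{2\ln D}\right).\tag{15}$$
For large $D$, Eq. (10) now gives $E(\gamma)\ge\sqrt D$. By (11), this is at least $3e^{E(\alpha)/3}$ if $E_0$ is large enough.

**Step 4: the group size limits the depth.** At the same site, let $z_i=\rho_i/\rho_k$ at intensity $\beta$. By (15), $\phi_j(\gamma)\ge1/2$. Therefore
$$\frac1N\sum_{i\ge j}z_i^{1+\zeta}=r_s(\gamma)\le2h_s(\gamma)\le\frac2\eta\, r_s(\beta),\qquad\frac1N\sum_{i\ge j}z_i=r_s(\beta)\ge D^{-3}.$$
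Choose a constant $\kappa\ge4$ with $e^{-c_0\kappa}\le\eta/8$. By (13), the terms with $z_i>D^\kappa$ make up at most a quarter of $r_s(\beta)$. For $D\ge4$, the same is true of the terms with $z_i<D^{-\kappa}$. Consequently the set $\mathcal I=\{i:|\ln z_i|\le\kappa\ln D\}$ satisfies
$$|\mathcal I|\ge\tfrac12ND^{-\kappa-3}\ge ND^{-2\kappa}.$$
If $|\mathcal I|\le2d$, this gives $e^{D-1}\le N\le2dD^{2\kappa}$.

Otherwise, choose $d+1$ elements of $\mathcal I$ at mutual distance at least $\lfloor(|\mathcal I|-1)/d\rfloor\ge N/(2dD^{2\kappa})$. There is a polynomial $P$ of degree at most $d$ with $P(i/N)=\beta(V_k-V_i)=\ln z_i$ for all $i$. Differentiating its Lagrange interpolation formula at the chosen points gives
$$\max_{[0,1]}|P'|\le d(d+1)\,(2dD^{2\kappa})^d\,\kappa\ln D .$$
On the other hand, $P(k/N)=0$, while (14) gives $P(i/N)\ge1$ for some $i<j$. Since $|i-k|\le j$, we have $\max_{[0,1]}|P'|\ge N/j=e^{D-1}$.

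In both cases, taking logarithms yields $D\le C_1d\ln(dD)\le2C_1d\sqrt{dD}$ for a constant $C_1$. Thus $D\le4C_1^2d^3$, and (11) gives $E(\alpha)\le3\ln d+C$. ∎

*Proof of the upper bound in Theorem 2.* Consider $K$ episodes $(\alpha_m,\beta_m,\alpha_{m+1})$. The function $\tau^\uparrow$ is nonnegative and nondecreasing, and $\tau^\uparrow(\alpha_{K+1})\le\tau_-$. Hence at most $4\tau_-/\delta$ episodes have $\tau^\uparrow(\beta_m)-\tau^\uparrow(\alpha_m)>\delta/4$. By Lemma 3, at most $1+E_0/\ln(\tau_+/\tau_-)$ episodes have $E(\alpha_m)<E_0$.

Lemma 5 applies to all other episodes. List their values of $E(\alpha_m)/3$ in order as $x_1,\dots,x_{K'}$. Since $E$ is nondecreasing,
$$x_1\ge0,\qquad x_{\nu+1}\ge e^{x_\nu},\qquad x_{K'}\le\ln d+C/3 .$$
It follows that $K'\le\log^*d+O(1)$, and so $K\le\log^*d+O(1)$. ∎

### Peaks at Varying Heights

The tower in Theorem 2 is the cost of returning to the same level. Peaks of decreasing height are much cheaper. For $q>1$, say that a game has $K$ *peaks of ratio $q$* if there are $0\le\alpha_1<\beta_1<\dots<\beta_K<\alpha_{K+1}$ with
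$$\tau(\beta_m)\ge q\max\big(\tau(\alpha_m),\tau(\alpha_{m+1})\big)\qquad(1\le m\le K).$$

**Theorem 3.** *Fix $q>1$. In a population of size $N$, no game has more than $\ln N/\ln q$ peaks of ratio $q$. There is $c_q>0$ such that, for all sufficiently large $N$, some $N$-player Prisoner's Dilemma has at least $c_q\ln N$ of them.*

The upper bound follows from Lemma 3 and $0\le E\le\ln N$. The construction is in Appendix B.

### Coordination in $2\times2$ Games

Altrock et al. (2012) scanned $2\times2$ games for solutions of $\tau(\beta)=1$ and reported monotonic behavior throughout the coordination class. Such a scan can miss extrema below the neutral line, and the coordination class does contain non-monotonic games.

**Proposition 1.** *For every $N\ge5$ there is $c<0$ such that, in the coordination game with payoff matrix $\left(\begin{smallmatrix}0&0\\c&1\end{smallmatrix}\right)$, the function $\tau$ has a local minimum followed by a local maximum.*

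*Proof.* Put $c=1-u(N-1)$ with $1/2<u\le2/3$. Then $c<0$ and $\pi_A(i)-\pi_B(i)=ui-1$. Let
$$x=\rho_0/\rho_1=e^{-\beta(1-u)},\qquad y=\rho_2/\rho_1=e^{-\beta(2u-1)}.$$
We have $x\le y$, and $\rho_i/\rho_{i-1}\le xy^2$ for $i\ge3$. As $\beta\to\infty$, up to errors $O(y^2)$, Eq. (1) gives
$$\frac{t_{11}^N}N=(1-x)\Big(1+\frac x{N-1}\Big),\qquad\frac{t_{12}^N}N=(1-y)\Big(\frac y2+\frac1{N-2}\Big),\qquad\frac{t_{1j}^N}N=\frac1{N-j}\quad(j\ge3).$$
With $t_\infty=N\big(1+\sum_{m=1}^{N-2}1/m\big)<t_1^N(0)$, we obtain
$$\frac{t_1^N-t_\infty}N=\Big(\frac12-\frac1{N-2}\Big)y-\Big(1-\frac1{N-1}\Big)x+O(y^2).$$

For $u=2/3$ we have $x=y$, so $t_1^N(\beta_0)<t_\infty$ for some large $\beta_0$. By continuity, this remains true at $\beta_0$ when $u$ is slightly smaller than $2/3$. For such $u$, however, $x=o(y)$, and the coefficient of $y$ is positive. Thus $t_1^N$ starts above $t_\infty$, falls below it, exceeds it again, and finally converges to it. ∎

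## 6. Conclusions

Once groups may be large, dominance places no restriction on the approximate shape of the fixation time over a compact range of positive selection intensities. A defector that is favored in every state can pass from slowdown to speedup and back any number of times. Nevertheless, every two-strategy game obeys the same limit on full recurrences: there are at most $\log^*d+O(1)$ of them, whatever the payoffs and the population size.

The sojourn times explain both facts. A new slowdown can be created at frequencies much closer to the boundary than those used before. Apart from boundedly many exceptions, a new slowdown also requires such frequencies, and the required depth grows exponentially from one episode to the next.

The group sizes in our constructions are far beyond biological ones, so Theorem 1 describes what cannot be excluded in principle. The constant in Theorem 2 depends on the two levels and has not been optimized. The theorem does not bound extrema of arbitrarily small amplitude. In particular, we have not determined whether a $2\times2$ game can have more than two extrema.

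## Appendix A. Proof of Lemma 1

Put $\varepsilon_m=p_m^{1/(4m)}$. Since $p_m\le p_{m-1}^2$,
$$S:=\sum_{m=1}^n\Gamma^{2(m+1)^2}\varepsilon_m\le\sum_{m=1}^\infty\Gamma^{2(m+1)^2}p_1^{2^{m-3}/m}.$$
By dominated convergence, the right side tends to zero with $p_1$, independently of $n$, $\lambda$ and the $M_m$. It therefore suffices to prove (7) with error $O(S)$, with an absolute implied constant.

Assume $S\le1/16$. For $2\le m\le n$ we then have
$$\varepsilon_m\le p_{m-1}^4,\qquad1+\ln\frac1{p_m}\le\frac{2\Gamma^m}{p_{m-1}},\qquad\prod_{i<m}\frac1{p_i}\le\frac1{p_{m-1}^2}.\tag{16}$$
For the first inequality, (6) gives $\varepsilon_m\le\exp(-1/(4m\Gamma p_{m-1}))$, and
$$16m\Gamma p_{m-1}\ln(1/p_{m-1})\le16m\Gamma\sqrt{p_{m-1}}\le16S\le1.$$
The second follows from (6) and $1+2\ln y\le2y$. The third follows from $p_{i+1}\le p_i^2$.

Fix $\beta\ge5/4$, and let $k$ be the largest $m\le n$ with $m<\beta+1/4$. We split the integral (5) into four parts and use $H(\ell,r)\le\min(\ell,r)$.

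**(a) The interval $(p_1,1)$.** Here $r(x)\le\min(1-x,p_1^4)\le p_1^2\sqrt{1-x}$. The contribution is at most $2p_1$.

**(b) The intervals $(p_m^2,p_m)$ with $m\le k$.** Here $r(x)\le p_m+p_m^{\beta/m}\le2p_m^{3/4}$. The contribution is at most $4p_m^{3/4}\ln(1/p_m)\le4\varepsilon_m$.

**(c) The intervals $(p_m,p_{m-1}^2)$ with $2\le m\le k$.** Write $p=p_{m-1}$. On this interval,
$$r(x)=p^2-x+e^{-\lambda\beta}\big(p-p^2+p^{\beta/(m-1)}r(p+)\big),$$
where $r(p+)\le1$ is the limit from the right. Since $\beta>m-1/4$, we get $|r(x)-pe^{-\lambda\beta}|\le2p\,\varepsilon_{m-1}$. By (6), the integral of $1/(x(1-x))$ over the interval is $M_m/p+O(p^2)$. Hence
$$\int_{p_m}^{p^2}\frac{r(x)}{x(1-x)}\,dx=M_me^{-\lambda\beta}+O(\Gamma^m\varepsilon_{m-1}).$$
This bounds the contribution from above.

If $m\le\beta-1/4$, then $\ell(x)\ge p_m^{1-\beta/m}\ge1/\varepsilon_m$, so $H(\ell,r)\ge(1-\varepsilon_m)r$. The same expression is then a lower bound, up to a further error $O(\Gamma^m\varepsilon_m)$.

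**(d) The interval $(0,p_k^2)$.** Put $W(y)=e^{\beta(U(p_k-)-U(y))}$. Then $\ell(x)\le\int_0^xW(y)\,dy$, so the contribution is at most
$$2\int_0^{p_k^2}W(y)\ln(1/y)\,dy .$$
If $k=n$, then $W=1$ and this is $O(p_n)$.

Otherwise $\beta\le k+3/4$. On $(p_{k+1},p_k^2)$ we have $W\le\Gamma^{k+1}$, which contributes $O(\Gamma^{k+1}p_k)$. Now let $y\in(p_{m+1},p_m)$ with $k<m\le n$, where $p_{n+1}=0$. The jumps between $y$ and $p_k$ contribute the following factors to $W(y)$:

- at most $\Gamma^{m^2}$ from the jumps of height $\lambda$;
- at most $p_{m-1}^{-2}$ from the jumps at $p_{k+1},\dots,p_{m-1}$, by (16);
- $p_m^{-\beta/m}\le\varepsilon_m/p_m$ from the jump at $p_m$.

Using (16) again, this range of $y$ contributes at most
$$2\Gamma^{m^2}p_{m-1}^{-2}\,\varepsilon_m\big(1+\ln(1/p_m)\big)\le4\Gamma^{m^2+m}p_{m-1}.$$

The errors in (a)–(d) add up to $O(S)$, which proves (7).

Finally, put $y_m=1/p_m$. By (16) and $2\Gamma^mp_{m-1}\le2S\le1$, we have $y_m\le\exp(y_{m-1}^2)$. Hence $3y_m^2\le\exp(3y_{m-1}^2)$, and
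$$\log^*y_n\le n+\log^*(3y_1^2).$$
Also $n+1\le y_n$ and $U(1)+1\le y_1^4+n\lambda+n\ln y_n+1\le4y_n^2$. Thus $(n+1)(U(1)+1)\le4y_n^3$, which gives the last claim. ∎

## Appendix B. Construction for Theorem 3

For $d=N$ we have $\pi_A(j)-\pi_B(j)=a_{j-1}-b_j$. If $N\ge3$, every positive sequence of payoff differences comes from a Prisoner's Dilemma: take $b_k=-V_k+k\varepsilon$ and $a_k=b_k+\varepsilon$, with $\varepsilon>0$ small.

In terms of $\theta_j=T_j^-/T_j^+$, Eq. (1) reads
$$\frac{t_{1j}^N}N=\phi_j\left(\sum_{i=j}^{N-1}\prod_{m=j+1}^i\theta_m\right)\left(\frac{\theta_j}j+\frac1{N-j}\right).\tag{17}$$
Since $Z\ge\rho_0=1$, this is continuous on $[0,1]^{N-1}$. For a set $\mathcal G$ of states, let $t(\mathcal G)$ be the sum of (17) over $j$ when $\theta=0$ on $\mathcal G$ and $\theta=1$ elsewhere.

A single game can approximate these values along any chain $\mathcal G_1\subset\dots\subset\mathcal G_n$. Let $\nu(j)$ be the first index $\nu$ with $j\in\mathcal G_\nu$, or $n+1$ if there is none. Set $\pi_A(j)-\pi_B(j)=\Omega^{-2\nu(j)}$. By continuity, for each $\nu\le n$,
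$$t_1^N(\Omega^{2\nu+1})/N\to t(\mathcal G_\nu)\qquad\text{as }\Omega\to\infty.$$

Fix an integer $M>2e^{2q+1}$. Let $P_1>P_2>\cdots$ be the powers of $M$ in $[\ln N,N-1]$. There are $(1-o(1))\ln N/\ln M$ of them. Take the chain
$$\mathcal G_{2\nu-1}=\{P_\nu,\dots,N-1\},\qquad\mathcal G_{2\nu}=\mathcal G_{2\nu-1}\cup\{P_{\nu+1}\}.$$

For $\mathcal G_{2\nu-1}$, expression (17) equals $N(P_\nu-j)/(P_\nu(N-j))\le1$ when $j<P_\nu$, and $1/(N-j)$ otherwise. Thus
$$t(\mathcal G_{2\nu-1})\le P_\nu+\ln N\le2P_\nu .$$
For $\mathcal G_{2\nu}$ and $P_{\nu+1}<j<P_\nu$, we have $\phi_j=1$, and (17) is at least $(P_\nu-j)/j$. Thus
$$t(\mathcal G_{2\nu})\ge P_\nu\left(\ln\frac{P_\nu}{P_{\nu+1}+1}-1\right)\ge P_\nu\left(\ln\frac M2-1\right)>2qP_\nu .$$
For large $\Omega$, each consecutive pair of powers therefore produces a peak of ratio $q$. ∎
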